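# Learning with Attribute Costs: A Short Analysis of Greedy Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kaplan, Kushilevitz and Mansour showed how to learn a cheap order for evaluating a clause when attributes have costs and the input distribution is arbitrary and unknown. We give a short, self-contained proof of their main theorem, for their own algorithm. One union bound drives both parts of the analysis.

*Offline:* Once the greedy order has spent twice what the optimum spends on the same input, its remaining cost is, on average, at most half of its total cost. This gives the approximation ratio 4, and it extends to estimated probabilities.

*Distributional online:* Exploring an attribute costs only a constant times what the optimum pays on the same examples. The overhead factor in the theorem consequently drops from $O(n^2)$ to $O(n)$.

## 1 Introduction

Think of a clinic that tests each patient until some test comes back positive. The tests have very different prices, and their outcomes are correlated in an unknown way. The clinic can improve its order of tests only by experimenting, and experimenting with one expensive test may cost far more than a well-informed clinic would ever spend.

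Kaplan, Kushilevitz and Mansour [10] resolved this difficulty with their *Greedy Learning* algorithm, GL. Their main theorem [10, Theorem 4.2] says that the order learned by GL costs about 4 times the optimum, and that its experiments cost $O(n^2)$ times what the optimum pays on the same examples. Neither factor depends on the prices.

We reprove this theorem in full, including the approximation theorem on which it rests. The only results used without proof are the Chernoff bound and Ville's inequality, both stated in Appendix A.

### 1.1 Model and Notation

The model is that of [10]. Inputs $x\in\{0,1\}^n$ are drawn independently from a distribution $D$, and reading $x_i$ costs $c_i\ge0$. The target is $f=x_1\vee\dots\vee x_n$. (Any clause takes this form after dropping unused attributes and renaming literals.) A permutation evaluates $x$ by reading attributes in order until it finds a one or has read them all. We write $\mathrm{OPT}_D$ for a permutation of least expected cost, and $\mathrm{OPT}(x)$ for its cost on $x$.

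For a set $Y$ of attributes, let $R_Y$ be the event that all of them are zero. The *residual probability* of $i\notin Y$ is $p_i=\Pr[x_i=1\mid R_Y]$, taken to be $0$ if $\Pr[R_Y]=0$.

Fix $\epsilon,\delta\in(0,1)$ and $\gamma\in(0,1/2)$. A number $\hat p$ is an *$(\epsilon,\gamma)$-estimate* of $p$ if either $|\hat p-p|\le\epsilon p$, or $\hat p=0$ and $p\le\gamma/n$. In both cases
$$\hat p\le(1+\epsilon)p\qquad\text{and}\qquad p\le\frac{\hat p}{1-\epsilon}+\frac\gamma n. \tag{1}$$
We use the convention $c/0=\infty$ for all $c\ge0$.

### 1.2 Our Results

Theorem 3.1 below implies Theorem 4.2 of [10]. Its proof replaces three components of the original, and each replacement also improves a bound.

1. **The approximation ratio.** In [10], one histogram is rescaled and fitted under another. We instead bound the greedy cost by a multiple of the optimum plus a fraction of itself. The factor $1/(1-2\gamma)$ becomes $1/(1-\gamma)^2$.

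2. **The cost of exploration.** In [10], this needs a separate argument about a distinguished attribute of the optimal permutation. Here it is a second use of the union bound behind item 1. The overhead $O(n^2)$ becomes $O(n)$, which is tight for GL.

3. **Sampling.** In [10], the sampling lemmas take union bounds over all $2^n$ possible prefix sets. We condition on the past and apply one bound that holds at all times. The sample size per round can then be $O(n\log(n/\delta)/(\gamma\epsilon^2))$, in place of $O(n(n+\log(1/\delta))/(\gamma\epsilon^2))$.

### 1.3 Related work

The algorithms Greedy′ and GL, the notion of an estimate, and the division of the cost into three parts all come from [10]. So does the short argument for the suffix in Lemma 3.4.

The offline problem is Min-Sum Set Cover with costs. The ratio 4 is implicit in Bar-Noy et al. [4]. Feige, Lovász and Tetali [5] gave the histogram proof, and Munagala et al. [11] handled costs by linear programming. Happach, Hellerstein and Lidbetter [7] extend the histogram proof to a general family of ordering problems. Lemma 2.1 is the usual covering estimate from these analyses, with an error term.

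Closest to Section 2 are proofs that compare the greedy algorithm at time $t$ with the optimum at a fixed fraction of $t$. This idea appears in Im, Nagarajan and van der Zwaan [9]. Bansal, Batra, Farhadi and Tetali [3] obtain the ratio 4 by dual fitting against a slowed-down linear program. Al-Thani, Cui and Nagarajan [1] obtain it, in a much more general setting, from a double integral of greedy scores. We borrow this comparison of time scales. We make it on each input separately, after which two ways of writing the expected greedy cost finish the proof, with no dual solution or integral.

The online problem has also been studied for independent attributes, for example by Hu and Ghuge [8], whose regret bound scales with $\sum_i c_i$. We are not aware of another proof of the cost-independent theorem of [10]. The time-uniform tail bound in Appendix A follows a standard method; see Freedman [6].

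**Organization:** The offline bound is proved in Section 2 and the main theorem in Section 3. Appendix A supplies the tail bounds.

## 2 Offline Computation

We begin with the inequality used in both halves of the paper. It says that if no remaining attribute is a bargain, then the optimum is unlikely to finish cheaply.

**Lemma 2.1.** *Let $\Pr[R_Y]>0$ and $\rho\ge0$. Suppose that the residual probability of every $i\notin Y$ has an $(\epsilon,\gamma)$-estimate $\hat p_i\le\rho c_i$. Then for $0\le t\le\sum_i c_i$,*
$$\Pr[\mathrm{OPT}(x)<t\mid R_Y]\le\frac{\rho t}{1-\epsilon}+\gamma .$$

*Proof.* Let $A$ be the longest initial segment of $\mathrm{OPT}_D$ with total cost at most $t$. If $\mathrm{OPT}(x)<t$, then not all attributes were read, so the evaluation stopped at a one in $A$. On $R_Y$, this attribute lies outside $Y$. By (1), the conditional probability is at most
$$\sum_{i\in A\setminus Y}p_i\le\sum_{i\in A\setminus Y}\Big(\frac{\rho c_i}{1-\epsilon}+\frac\gamma n\Big)\le\frac{\rho t}{1-\epsilon}+\gamma. \qquad\square$$

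Algorithm Greedy′ builds a permutation from left to right. Having placed a set $Y$, it is given $(\epsilon,\gamma)$-estimates $\hat p_i$ of the residual probabilities, and it appends an attribute $i\notin Y$ minimizing $c_i/\hat p_i$.

**Theorem 2.2.** *Let $G(x)$ be the cost on $x$ of any permutation produced by Greedy′. Then*
$$E[G]\le\frac{4(1+\epsilon)}{(1-\epsilon)(1-\gamma)^2}\,E[\mathrm{OPT}].$$

*Proof.* Put $\alpha=(1+\epsilon)/(1-\epsilon)$ and $b=2\alpha/(1-\gamma)$. Number the attributes in the greedy order, and let $C_k=c_1+\dots+c_k$. Let $r_k$ be the probability that $x_k$ is read, and $w_k$ the probability that it is read and equals one. Counting the cost by attributes read, and then by the position of the first one, gives
$$E[G]=\sum_k c_kr_k\ \ge\ \sum_k C_kw_k. \tag{2}$$
(The last sum omits only the all-zero input.)

Call $k$ *late* on $x$ if $x_k$ is read and $C_k>b\cdot\mathrm{OPT}(x)$. The attributes that are read but are not late cost at most $b\cdot\mathrm{OPT}(x)$ in total.

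Suppose $c_kr_k>0$. By the greedy rule, Lemma 2.1 applies to $Y=\{1,\dots,k-1\}$ with $\rho=\hat p_k/c_k\le(1+\epsilon)w_k/(c_kr_k)$. Taking $t=C_k/b$ and multiplying by $c_kr_k$ gives
$$c_k\Pr[k\text{ is late}]\le\frac\alpha b\,C_kw_k+\gamma\,c_kr_k .$$
This holds trivially when $c_kr_k=0$. Summing over $k$ and using (2), we get
$$E[G]\le b\,E[\mathrm{OPT}]+\Big(\frac\alpha b+\gamma\Big)E[G].$$
The theorem follows because $1-\alpha/b-\gamma=(1-\gamma)/2$. □

**Remark.** The proof is also valid for $\epsilon=\gamma=0$. Its last display then reads $E[G]\le2E[\mathrm{OPT}]+\frac12E[G]$.

## 3 Online Distribution Model: Unknown distribution

Now $D$ is unknown, and examples $e_1,e_2,\dots$ arrive one at a time. GL keeps a growing *prefix* of attributes, which it reads first on every example. It experiments only on examples that *pass* the prefix, meaning that all prefix attributes are zero. Its parameters are
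$$0<\delta'\le\frac{\delta}{3n^2},\qquad \theta=\frac{6\ln(4/\delta')}{\epsilon^2},\qquad L=\Big\lceil\frac{2n\theta}{\gamma}\Big\rceil .$$
It works in at most $n^2$ *rounds*, each of which ends after $L$ passing examples. We state the guarantee first and describe the algorithm afterwards.

**Theorem 3.1.** *With probability at least $1-\delta$, all prefixes of GL are initial segments of one permutation produced by Greedy′, with cost function $G$, and the following hold at every time $T$ at which a round ends. Here $s'$ denotes the subsequence of passing examples among $e_1,\dots,e_T$, so that $|s'|\le n^2L$.*

1. *If $c^{pre}(e_j)$ is the amount GL pays for prefix attributes on $e_j$, then*
$$\sum_{j=1}^Tc^{pre}(e_j)\le T(1+\epsilon)E[G]\le T(1+\epsilon)\frac{4(1+\epsilon)}{(1-\epsilon)(1-\gamma)^2}\,E[\mathrm{OPT}].$$

2. *The amount GL pays for all other attributes is at most*
$$\Big(n+\frac{16}{(1-\epsilon)^2}\Big)\sum_{e\in s'}\mathrm{OPT}(e).$$

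The expectations are over a fresh input from $D$, with the permutation held fixed. The choice $\delta'=\delta/((n^3+n^2+1)2^n)$ made in [10] is allowed here, and $(1-\gamma)^2\ge1-2\gamma$. The $O(n^2)$ of [10] also contains a factor $(1-\epsilon)^{-2}$. Hence Theorem 3.1 contains Theorem 4.2 of [10].

### 3.1 The Greedy Learning algorithm: GL

The prefix starts empty, and each *phase* appends one attribute to it. At the start of a phase, all attributes outside the prefix are marked unexplored. The phase then repeats the following round.

1. Let $a$ be a cheapest unexplored attribute.

2. Evaluate each arriving example in this order: the prefix, then $a$, then the remaining attributes (the *suffix*) by increasing cost. Continue until $L$ examples have passed the prefix.

3. Let $S$ be the number of these $L$ examples with $x_a=1$. Set $\hat p_a=S/L$ if $S\ge\theta$, and $\hat p_a=0$ otherwise. Mark $a$ explored.

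4. Let $\mu$ be the least value of $c_i/\hat p_i$ over explored $i$. If some unexplored attribute costs less than $\mu$, start another round. Otherwise, append an explored attribute attaining $\mu$ to the prefix and end the phase.

There are at most $n$ phases, each with at most $n$ rounds.

In [10] it is assumed that $\Pr[f=1]=1$, and GL declares failure instead of appending when $\mu=\infty$. We will see that under their assumption this case does not occur on the event of the theorem. Our proof does not otherwise need the assumption.

### 3.2 The analysis of GL

Consider an infinite sequence of independent Bernoulli trials with success probability $p$, and let $S_m$ count the successes among the first $m$. Call the outcome *regular* if:

- **(a)** for every $m$ with $S_m\ge\theta$, we have $S_m\le(1+\epsilon)pm$;
- **(b)** if $pL\ge\theta$, then $S_L\ge(1-\epsilon)pL$;
- **(c)** if $pL\ge2\theta$, then $S_L\ge\theta$.

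By Lemma A.1, the outcome is regular with probability at least $1-\delta'$.

Take a phase with prefix set $Y$. If $\Pr[R_Y]=0$, then almost surely no example passes and no further round ends, so we ignore this phase. Otherwise we follow one sequence for the phase:

- **(i)** the indicator of $R_Y$, over all examples from the start of the phase on.

For each round of the phase, exploring $a$, we follow two more. Both run over the examples in $R_Y$ from the start of the round on:

- **(ii)** the bit $x_a$;
- **(iii)** the indicator of $\mathrm{OPT}(x)\ge(1-\epsilon)c_a/4$.

Each sequence is continued forever, whether or not GL observes it. When a phase or round starts, $Y$ and $a$ are determined by the past, and the future examples are independent draws from $D$. Conditioned on that past, each sequence therefore consists of independent Bernoulli trials with a fixed success probability. A union bound over the phase and round numbers shows that all the sequences are regular with probability at least $1-(n+2n^2)\delta'\ge1-\delta$.

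We assume this event from now on. The rest of the proof is deterministic.

For the analysis only, set $\hat p_i=p_i$ while $i$ is unexplored. Then
$$c_i/\hat p_i\ge c_i\qquad\text{for unexplored } i. \tag{3}$$

**Lemma 3.2.** *Every $\hat p_i$ is an $(\epsilon,\gamma)$-estimate of $p_i$. The attribute appended at the end of a phase minimizes $c_i/\hat p_i$ over all $i\notin Y$.*

*Proof.* Unexplored attributes have exact estimates. For an explored attribute, use sequence (ii) of its round. If $S_L<\theta$, then $\hat p_i=0$, and (c) gives $p_i<2\theta/L\le\gamma/n$. If $S_L\ge\theta$, then (a) gives $\hat p_i\le(1+\epsilon)p_i$. In this case $\hat p_i\ge(1-\epsilon)p_i$ follows from (b) when $p_iL\ge\theta$, and from $S_L\ge\theta>p_iL$ otherwise.

When the phase ends, every unexplored attribute costs at least $\mu$. The second claim now follows from (3). □

Thus each phase performs a step of Greedy′. Complete the last prefix of GL to a permutation $g$ by running Greedy′ with exact probabilities, and let $G$ be the cost function of $g$.

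If $\Pr[f=1]=1$, the residual probabilities in a phase sum to at least 1. One of them then exceeds $\gamma/n$ and has a positive estimate. So no phase ends with $\mu=\infty$, as promised.

**Lemma 3.3.** *For every $T$, we have $\sum_{j\le T}c^{pre}(e_j)\le T(1+\epsilon)E[G]$.*

*Proof.* Let $r_k$ be the probability that the attributes $g(1),\dots,g(k-1)$ are all zero. Attribute $g(k)$ contributes to the sum only if the $k$-th phase has ended by time $T$. In that case, let $m\le T$ be the number of examples from the start of that phase through $e_T$, and consider its sequence (i). GL reads $g(k)$ as a prefix attribute on at most $S_m$ examples. The phase completed a round, so $S_m\ge L\ge\theta$, and (a) gives $S_m\le(1+\epsilon)r_kT$. Multiply by $c_{g(k)}$ and sum over $k$. □

**Lemma 3.4.** *Let $B$ consist of the $L$ passing examples of a completed round. In this round, GL pays at most $\big(n+16/(1-\epsilon)^2\big)\sum_{e\in B}\mathrm{OPT}(e)$ outside the prefix.*

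*Proof.* GL pays $Lc_a$ for the attribute $a$ being explored. To bound this, we may assume $c_a>0$. At the start of the round, $c_i/\hat p_i\ge c_a$ for every $i\notin Y$. For explored $i$ this is the test in step 4, and for unexplored $i$ it follows from (3) and the choice of $a$.

Apply Lemma 2.1 with $\rho=1/c_a$ and $t=(1-\epsilon)c_a/4$. It shows that sequence (iii) has success probability at least $3/4-\gamma\ge1/4$. Since $L/4\ge\theta$, property (b) gives at least $(1-\epsilon)L/4$ successes in $B$. Hence
$$\sum_{e\in B}\mathrm{OPT}(e)\ge\frac{(1-\epsilon)^2}{16}\,Lc_a .$$

Next consider an example $e$ that reaches the suffix. If $e$ is all zero, then $\mathrm{OPT}_D$ pays for every attribute. Otherwise $\mathrm{OPT}_D$ stops at an attribute $i$ equal to one, and $i$ must lie in the suffix. The suffix is sorted by cost, so each suffix attribute read by GL costs at most $c_i\le\mathrm{OPT}(e)$. In both cases GL pays at most $n\cdot\mathrm{OPT}(e)$ in the suffix. □

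Lemma 3.3 and Theorem 2.2 give part 1 of Theorem 3.1. Summing Lemma 3.4 over the completed rounds gives part 2. □

**Remark.** The factor $n$ in part 2 is unavoidable for GL. Take unit costs, break ties by index, and let $D$ be concentrated on $(0,\dots,0,1)$. In the first round GL pays $n$ per example, while $\mathrm{OPT}_D$ pays 1.

## A Tail bounds for the sampled sequences

We use two classical inequalities.

- **Chernoff bound** [2]. If $S$ is binomial with mean $\nu$ and $0<\beta\le1$, then $\Pr[S\le(1-\beta)\nu]\le e^{-\beta^2\nu/2}$.
- **Ville's inequality** [12]. If $(M_m)_{m\ge0}$ is a nonnegative supermartingale with $M_0=1$, then $\Pr[\exists m:M_m\ge u]\le1/u$ for every $u>0$.

**Lemma A.1.** *A sequence of independent Bernoulli trials with success probability $p$ is regular with probability at least $1-\delta'$.*

*Proof.* By the Chernoff bound with $\beta=\epsilon$ and with $\beta=1/2$, properties (b) and (c) fail with probability at most $e^{-\epsilon^2\theta/2}$ and $e^{-\theta/4}$, respectively.

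For (a), put $M_m=(1+\epsilon)^{S_m}e^{-\epsilon pm}$. This is a supermartingale, because $(1+\epsilon p)e^{-\epsilon p}\le1$. Suppose (a) fails at $m$, so that $S_m\ge\theta$ and $pm<S_m/(1+\epsilon)$. Using $\ln(1+\epsilon)\ge2\epsilon/(2+\epsilon)$, we get
$$\ln M_m\ge S_m\Big(\frac{2\epsilon}{2+\epsilon}-\frac{\epsilon}{1+\epsilon}\Big)=\frac{\epsilon^2S_m}{(2+\epsilon)(1+\epsilon)}\ge\frac{\epsilon^2\theta}{6}.$$
By Ville's inequality, the probability that this happens for some $m$ is at most $e^{-\epsilon^2\theta/6}$.

Each of the three failure probabilities is thus at most $e^{-\epsilon^2\theta/6}=\delta'/4$. □
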